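# Hypersphere Contrastive Learning Can Lose The Optimal Basis Even With Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel PCA of the positive-pair kernel gives a minimax-optimal representation for approximately view-invariant targets, and this kernel minimizes the NT-XEnt and NT-Logistic losses. These losses, however, are minimized over exponentiated inner products, a family that can miss the positive-pair kernel at every width. We ask whether the optimal basis survives this restriction, and show that it need not. We construct augmentation distributions with different optimal bases whose learned kernels are *exactly equal*. Every method that extracts a representation from the learned kernel then loses an unbounded factor in minimax error under NT-Logistic, and a factor exponential in the number of negatives under NT-XEnt. With many negatives, the learned kernel can also assign eigenvalues near one to features that the augmentations completely destroy. The errors nevertheless have a fixed sign: for NT-Logistic and infinite-negative NT-XEnt with per-example scales, the learned kernel dominates the true one in the positive semidefinite order. For the latter loss, we deduce that a second pass over positive pairs restores minimax optimality up to an explicit factor.

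## 1 Introduction

A contrastive learning problem is given by a distribution $p(Z)$ of examples and a channel $p(A|Z)$ that turns an example into a view in a finite set $\mathcal A$. Two views of one example have joint law $p_+(a,b)=\sum_z p(a|z)p(b|z)p(z)$. We assume that the marginal $p(a)$ has full support and that the Markov chain $p_+(b|a)$ is irreducible. Johnson, El Hanchi and Maddison (2023) proposed judging a representation by how well it approximates all targets of the following kind.

**Assumption 1.1 (Approximate view-invariance).** For a fixed $\varepsilon>0$, the target $g:\mathcal A\to\mathbb R$ has discrepancy
$$\mathcal D(g):=\mathbb E_{p_+}\big[(g(a)-g(b))^2\big]\le\varepsilon .$$

For a linear space of predictors $\mathcal F$, write
$$\operatorname{err}(\mathcal F)=\sup_{\mathcal D(g)\le\varepsilon}\ \min_{\hat g\in\mathcal F}\ \mathbb E_p\big[(g-\hat g)^2\big].$$
Let $f_1,f_2,\dots$ be orthonormal eigenfunctions of the chain, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge0$. Johnson et al. (Theorem 4.1 and its proof) show that $f_1,\dots,f_d$ span an optimal $d$-dimensional space, with error
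$$\operatorname{err}^*_d=\frac{\varepsilon}{2(1-\lambda_{d+1})}.$$
They also show that the $f_i$ are the principal components of the positive-pair kernel $K_+(a,b)=p_+(a,b)/(p(a)p(b))$, and that $K_+$ minimizes several contrastive losses over all kernels. This leads to a recipe: train a contrastive model, then apply Kernel PCA to the kernel it has learned.

NT-XEnt and NT-Logistic are used with a hypersphere head $\exp(h(a)^\top h(b)/\tau)$. Johnson et al. note that their parameterizations may be unable to represent $K_+$. In their experiments the recipe becomes more accurate when the head is given more dimensions, a bias, or per-example scales. We ask what happens at the end of that progression. *With unlimited width, unlimited data and exact optimization, does the learned kernel determine a nearly optimal basis?*

Our main result is that it does not. We give a family of augmentation distributions whose leading eigenfunctions can be varied widely without changing a single entry of the learned kernel (Section 3). This rules out Kernel PCA and every other way of processing that kernel. A second construction shows that Kernel PCA can fail even when $\lambda_2$ is near $1$ and $\lambda_3=1/2$ (Section 4).

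We also identify what does survive. The best hypersphere kernel can overstate the invariance of a function, but for two of the losses it never understates it (Section 2). This turns an empirical diagnostic of Johnson et al. into a certificate of optimality, and it leads to a corrected recipe with a guarantee for every augmentation distribution (Section 5).

## 2 Wide Hypersphere Heads Err In One Direction

### 2.1 Unlimited Width Gives A Convex Problem

We study the following population losses of a symmetric kernel $K>0$:
$$\begin{aligned}
\mathcal L_{\log}(K)&=\mathbb E_{p_+}\log(1+1/K)+\mathbb E_{p\otimes p}\log(1+K),\\
\mathcal L_N(K)&=-\mathbb E\log\frac{K(a,b_0)}{\sum_{i=0}^N K(a,b_i)},\\
\mathcal L_\infty(K)&=-\mathbb E_{p_+}\log K+\mathbb E_{a\sim p}\log\mathbb E_{b\sim p}K(a,b).
\end{aligned}$$
The first is NT-Logistic. The second is NT-XEnt, with $(a,b_0)\sim p_+$ and $N$ independent negatives $b_i\sim p$. The third is the limit of $\mathcal L_N-\log N$ (Wang & Isola, 2020). The last two ignore the overall scale of $K$, which we fix by requiring $\mathbb E_{p\otimes p}K=1$.

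**Definition 2.1.** Let $\mathcal H$ be the set of kernels
$$K(a,b)=\exp\big(x(a)^\top x(b)+s(a)+s(b)\big),$$
where $s:\mathcal A\to\mathbb R$ and $x$ maps $\mathcal A$ into a Euclidean space of any dimension.

Taking $x=h/\sqrt\tau$ with $\|h\|=1$ gives the *local-scale* head of Johnson et al. Taking $s$ constant as well gives their *global-scale* head, which under NT-XEnt is the SimCLR head (Chen et al., 2020). With a learned temperature, local-scale heads are dense in $\mathcal H$.

The set $\log\mathcal H$ is a convex cone, and each loss is convex in $S=\log K$. Let $G$ denote the symmetric gradient of the loss with respect to $S$.

**Proposition 2.2.** *Each loss has a unique minimizer $\widehat K$ over $\mathcal H$, characterized by*
$$G\succeq0,\qquad G\mathbf 1=0,\qquad \operatorname{tr}(GS)=0.\tag{1}$$
*Every permutation of $\mathcal A$ that preserves $p_+$ preserves $\widehat K$. If these permutations act transitively, then $\widehat K$ is a global-scale head of dimension at most $|\mathcal A|$, for any sufficiently small $\tau$.*

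We call $\widehat K$ the **learned kernel**. In both of our counterexamples it is a global-scale head, so they apply to that smaller family too.

### 2.2 The Learned Kernel Dominates The Positive-Pair Kernel

Inner products and norms of functions are taken in $L^2(p)$. Define the operators
$$(Pg)(a)=\mathbb E_{b\sim p}[K_+(a,b)g(b)],\qquad (\widehat Pg)(a)=\mathbb E_{b\sim p}[\widehat K(a,b)g(b)].$$
Then $\mathcal D(g)=2\langle g,(I-P)g\rangle$. Population Kernel PCA of $\widehat K$ returns, after normalization, orthonormal eigenfunctions $\hat f_i$ of $\widehat P$ and their eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$.

**Theorem 2.3.** *Under $\mathcal L_{\log}$ and under $\mathcal L_\infty$, we have $\widehat P\succeq P$ for every augmentation distribution. Under $\mathcal L_\infty$, we also have $\widehat P\mathbf 1=\mathbf 1$.*

Johnson et al. assess trained models by checking whether $\mathcal D(\hat f_i)=2-2\hat\lambda_i$, an identity that true eigenfunctions satisfy. For a general kernel this is only a necessary condition. For the learned kernel it is sufficient.

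**Corollary 2.4.** *Under $\mathcal L_{\log}$ and under $\mathcal L_\infty$, we have $\hat\lambda_i\ge\lambda_i$ and $\mathcal D(\hat f_i)\ge2-2\hat\lambda_i$ for all $i$. If the second inequality is an equality for every $i\le d$, then $\hat f_1,\dots,\hat f_d$ are $d$ leading eigenfunctions of $P$, and their span is minimax optimal.*

Appendix A contains the proofs. The next two sections show that $\widehat P\succeq P$ can be very far from an equality.

## 3 The Learned Kernel Can Forget The Optimal Basis

Let a view be a pair $(i,u)\in[M]\times\mathbb Z_{12}$, consisting of one of $M\ge4$ objects in one of twelve poses. Views are uniformly distributed. Within a positive pair, the pose turns one step in each direction with probability $\delta$. With probability $\delta^4$ there is a jump: a new object is drawn from a transition matrix $W$, and the pose is drawn uniformly. The transition matrix is
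$$P_W\big((i,u),(j,v)\big)=\mathbb 1[i=j]\Big((1-2\delta-\delta^4)\,\mathbb 1[u=v]+\delta\,\mathbb 1[u-v=\pm1]\Big)+\frac{\delta^4}{12}W_{ij}.\tag{2}$$
Here $W$ is any symmetric stochastic matrix with diagonal entries $1/M$. Write $\operatorname{gap}(W)$ for one minus its second largest eigenvalue.

For small $\delta$, this is a positive-pair chain, and its top $M$ eigenfunctions are the eigenvectors of $W$, in the same order. Thus $W$ determines the optimal basis in every dimension up to $M$.

**Theorem 3.1.** *Fix $M\ge4$ and one of the losses. For every sufficiently small $\delta$, there are a global-scale hypersphere kernel $\widehat K_0$ and a threshold $\theta\in(0,1]$, neither depending on $W$, such that*
$$\widehat K_0\text{ is the learned kernel for }P_W\iff\operatorname{gap}(W)\ge\theta .$$
*Under $\mathcal L_{\log}$ and $\mathcal L_\infty$ we have $\theta=O(\delta^3)$. Under $\mathcal L_N$ we have $\theta\le4e^{-N/(4M)}$.*

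*If $\theta<1$, every coordinate of the learned embedding is uncorrelated with every function of the object.*

The mechanism is geometric. Up to scale factors, a kernel in $\mathcal H$ is a Gaussian function of embedding distance. If neighboring poses have similarity $\delta$, a closed ring of twelve poses forces a similarity of about $\delta^{3.73}$ or more between poses two steps apart. This error outweighs the jumps, so the optimizer stretches each ring as widely as it can.

Two stretched rings are far apart on average even when they share a center. The jumps pull the centers together, and once the centers coincide, nothing is left with which to record $W$.

**Corollary 3.2.** *Let $d\ge2$ and $M=2d+2$. Consider any rule that maps a learned kernel to a space $\mathcal F$ of dimension at most $d$. For every sufficiently small $\delta$, there is a chain of the form (2) on which*
$$\operatorname{err}(\mathcal F)\ \ge\ \frac{1}{2\theta}\operatorname{err}^*_2\ \ge\ \frac{1}{2\theta}\operatorname{err}^*_d .$$
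*The factor $1/(2\theta)$ is unbounded under $\mathcal L_{\log}$ and $\mathcal L_\infty$. Under $\mathcal L_N$ it is at least $\frac18e^{N/(8d+8)}$.*

For $d=2$, the example has only $72$ views. Both statements are proved in Appendix B.

## 4 The Learned Kernel Can Invent Invariances

The augmentations in (2) are weak, and all eigenvalues are close to one. One might hope that Kernel PCA is safe when a single slow feature stands well apart from the rest of the spectrum. This is also false.

**Theorem 4.1.** *For every $d\ge2$ and $\eta\in(0,1/4)$, there is an augmentation distribution with $\lambda_2=1-2\eta$ and $\lambda_3=1/2$ for which the following hold under $\mathcal L_\infty$, and under $\mathcal L_N$ for all sufficiently large $N$.*

1. *There are $d$ orthonormal functions $g$ with $Pg=0$ that are eigenfunctions of $\widehat P$ with eigenvalues greater than $1-\eta$.*
2. *The first $d$ learned principal components are orthogonal to $f_2$. Their span has error at least $\operatorname{err}^*_2/(4\eta)$.*

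In the construction, each view contains a word of an error-correcting code, and the two views in a positive pair have independent codewords. The views also carry many moderately invariant bits, whose pairwise products are the symbols of the codeword. An exponential head multiplies the evidence from all these bits, and the resulting kernel concentrates on pairs with the same codeword. Appendix C proves that the global optimum behaves this way.

## 5 A Second Pass Over Positive Pairs Restores Near-Optimality

By Corollary 3.2, any correction has to use more than the learned kernel. Theorem 2.3 suggests keeping extra principal components and letting the positive pairs rank them again:

1. Keep $n\ge d$ components $\hat f_1,\dots,\hat f_n$, where $n<|\mathcal A|$.
2. Form the $n\times n$ matrix $B_{ij}=\mathbb E_{p_+}[\hat f_i(a)\hat f_j(b)]$.
3. Let $\mathcal F_d$ be the span of the functions $\sum_i w_i\hat f_i$, as $w$ ranges over $d$ leading eigenvectors of $B$.

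**Theorem 5.1.** *Under $\mathcal L_\infty$, for every augmentation distribution and every $1\le d\le n$,*
$$\operatorname{err}(\mathcal F_d)\le\frac{\operatorname{err}^*_d}{1-\hat\lambda_{n+1}^{1/2}},\qquad \max_{g\in\mathcal F_d,\ \|g\|=1}\mathcal D(g)\le\frac{2(1-\lambda_d)}{1-\hat\lambda_{n+1}^{1/2}} .$$

The numerators are the optimal values of the two minimax criteria of Johnson et al. Keeping all components with $\hat\lambda_i>1/4$ therefore meets both criteria within a factor of two. The factor can be read from the learned spectrum. It requires no eigengap and does not deteriorate as $\lambda_{d+1}$ approaches one. The proof is in Appendix D.

## 6 Related Work

Our starting point is Johnson et al. (2023), who supply the minimax criteria, the Kernel PCA recipe and the scaled heads. HaoChen et al. (2021) show that the spectral loss with a linear head recovers the leading eigenspace, and Zhai et al. (2024) develop generalization bounds from it. Our counterexamples concern exponential heads and leave those theorems intact. Closest to our question, Ray et al. (2026) compare eigenfunction recovery across objectives and show that their low-rank solutions can differ. The obstruction studied here remains when there is no rank constraint.

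The expressive limits of $\mathcal H$ are classical: its logarithms are the conditionally positive semidefinite kernels (Schoenberg, 1938). Okuno et al. (2019) use this to describe what shifted inner products can approximate. Those results do not settle our question, since a kernel can be far from $K_+$ and still have the same eigenfunctions. Recovery theorems for targets that match the head include Zimmermann et al. (2021) and Vock et al. (2026). Tan et al. (2024) express InfoNCE as a regularized spectral clustering objective, and D. Shi et al. (2026) study its minimizers over Gram matrices at different temperatures.

Feature suppression has been attributed to competition between features, shortcut solutions, limited dimension and simplicity bias (Chen et al., 2021; Robinson et al., 2021; Xue et al., 2023). In Theorem 3.1 it occurs at a unique global optimum with unlimited dimension, and it affects the *most* invariant features.

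Several of our tools come from elsewhere. Convexity in the Gram matrix appears in Globerson et al. (2007). Conditions like (1) describe stress matrices in rigidity theory (Connelly, 1982), which suggested our ring example, and they arise in the duality of Sun et al. (2006). The information inequality in Appendix C is a standard I-projection argument (Csiszár, 1975); see L. Shi et al. (2023) for a related view of contrastive losses. Section 5 uses the Rayleigh–Ritz method, and its proof follows the stable-decomposition idea of multigrid analysis (Xu & Zikatanov, 2017).

## 7 Discussion

Losses that share an unconstrained minimizer need not share a representation once their heads are taken into account. A hypersphere head can erase the ordering of the most invariant functions, and it can promote functions with no invariance at all. Under $\mathcal L_\infty$ with local scales, it still retains enough for a second eigendecomposition to recover a nearly optimal basis.

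Our results concern population optima. The counterexamples are constructed, and we have not measured these effects on natural data. The NT-XEnt bound in Theorem 3.1 is informative only when the negatives outnumber the objects. We do not know whether a small number of negatives protects against the failure, or whether Theorem 5.1 has an analogue for NT-Logistic. Finally, Theorem 4.1 shows that the number of components needed in Section 5 cannot be bounded in terms of $d$ alone. Bounding it in terms of the full spectrum of $K_+$ would be useful.

## References

- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.
- T. Chen, C. Luo, L. Li. Intriguing properties of contrastive losses. *NeurIPS*, 2021.
- R. Connelly. Rigidity and energy. *Inventiones Mathematicae* 66, 1982.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3, 1975.
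- A. Globerson, G. Chechik, F. Pereira, N. Tishby. Euclidean embedding of co-occurrence data. *JMLR* 8, 2007.
- J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- D. D. Johnson, A. El Hanchi, C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023. arXiv:2210.01883.
- A. Okuno, G. Kim, H. Shimodaira. Graph embedding with shifted inner product similarity and its improved approximation capability. *AISTATS*, 2019.
- R. Ray, S. Dharod, B. Varıcı, N. M. Boffi, P. Ravikumar. Beyond eigenfunctions: Divergence principal functions for representation learning. arXiv:2612.05914, 2026.
- J. Robinson, L. Sun, K. Yu, K. Batmanghelich, S. Jegelka, S. Sra. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS* 44, 1938.
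- D. Shi, A. Han, X. Li, L. Thompson, J. M. Hernández-Lobato. From Plato to Aristotle: Toward a general theory of representation hypotheses. arXiv:2610.20286, 2026.
- L. Shi, G. Zhang, H. Zhen, J. Fan, J. Yan. Understanding and generalizing contrastive learning from the inverse optimal transport perspective. *ICML*, 2023.
- J. Sun, S. Boyd, L. Xiao, P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review* 48, 2006.
- Z. Tan, Y. Zhang, J. Yang, Y. Yuan. Contrastive learning is spectral clustering on similarity graph. *ICLR*, 2024.
- R. Vock, E. Duchesnay, B. Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- J. Xu, L. Zikatanov. Algebraic multigrid methods. *Acta Numerica* 26, 2017.
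- Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. *ICML*, 2023.
- R. Zhai, B. Liu, A. Risteski, Z. Kolter, P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*, 2024.
- R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.

## Appendix A Properties of the learned kernel

### A.1 The cone of log-kernels

Every $S\in\log\mathcal H$ is symmetric and positive semidefinite on vectors whose entries sum to zero. Conversely, suppose $S$ has these properties, and let $J$ be the centering matrix. Then $JSJ$ is a Gram matrix and $S-JSJ$ has the form $s\mathbf 1^\top+\mathbf 1s^\top$. Hence $\log\mathcal H$ is a closed convex cone. Its dual cone is $\{G:G\succeq0,\ G\mathbf 1=0\}$.

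To see that local-scale heads are dense, put $h=(x/R,\sqrt{1-\|x\|^2/R^2})$ and $\tau=R^{-2}$. As $R\to\infty$,
$$h(a)^\top h(b)/\tau=x(a)^\top x(b)+R^2-\tfrac12\|x(a)\|^2-\tfrac12\|x(b)\|^2+o(1).$$
The three middle terms can be absorbed into $s$.

### A.2 Proof of Proposition 2.2

**Existence.** Fix a sublevel set of the loss, and note that $p_+(a,a)>0$ for every $a$.

For $\mathcal L_{\log}$, all entries of $K$ are bounded above on this set, and those with $p_+(a,b)>0$ are bounded away from zero.

For $\mathcal L_N$, every term of the loss is nonnegative. The term with $b_0=b$ and $b_1=\dots=b_N=b'$ gives $K(a,b')\le CK(a,b)$ whenever $p_+(a,b)>0$. The same bound holds for $\mathcal L_\infty$, because each of its terms $\log(\mathbb E_{b'}K(a,b')/K(a,b))$ is at least $\log p(b)$.

In each case $K(a,a)$, $K(a,b)$ and $K(b,b)$ are within constant factors whenever $p_+(a,b)>0$. So $\|x(a)-x(b)\|^2=S_{aa}+S_{bb}-2S_{ab}$ is bounded on such pairs. By irreducibility and the triangle inequality, it is bounded on all pairs, as is $S_{aa}-S_{bb}$. With our normalization the sublevel set is therefore compact, and a minimizer exists.

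**Uniqueness.** The logistic loss is strictly convex in $S$. The other losses are strictly convex except in directions $T$ for which $T(a,b)$ does not depend on $b$. A symmetric matrix of this kind is constant, and the normalization removes that freedom. Condition (1) is the first-order condition for a convex function on the cone of Section A.1.

**Symmetry.** Invariance follows from uniqueness. Under a transitive group, $S$ has constant diagonal and constant row sums. For any $c$ below its mean entry, $S-c\mathbf 1\mathbf 1^\top$ is then positive semidefinite with constant positive diagonal. Calling this diagonal $1/\tau$ gives a global-scale head. ∎

### A.3 Proof of Theorem 2.3

For the logistic loss,
$$G(a,b)=p(a)p(b)\,\frac{\widehat K(a,b)-K_+(a,b)}{1+\widehat K(a,b)}.$$
This matrix is positive semidefinite by (1). The matrix with entries $1+\widehat K(a,b)$ is also positive semidefinite, since every kernel in $\mathcal H$ is. By the Schur product theorem, their entrywise product $p(a)p(b)(\widehat K-K_+)(a,b)$ is positive semidefinite. This says that $\widehat P\succeq P$.

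For $\mathcal L_\infty$, put $r(a)=\mathbb E_b\widehat K(a,b)$ and $q(a,b)=p(a)p(b)\widehat K(a,b)/r(a)$. Then $G=\frac12(q+q^\top)-p_+$. The first marginal of $q$ is $p$, and $G\mathbf 1=0$ says that the second is too. Thus $p$ is stationary for the chain $q(b|a)$.

That chain has positive entries and is reversible with respect to $p(a)r(a)$. Its stationary distribution is unique, so $r$ is constant, and $r=1$ by normalization. It follows that $\widehat P\mathbf 1=\mathbf 1$ and $G(a,b)=p(a)p(b)(\widehat K-K_+)(a,b)$. Now (1) gives $\widehat P\succeq P$. ∎

### A.4 Proof of Corollary 2.4

The eigenvalue comparison follows from the min-max principle. We also have
$$\mathcal D(\hat f_i)-(2-2\hat\lambda_i)=2\langle\hat f_i,(\widehat P-P)\hat f_i\rangle\ge0.$$
Since $\widehat P-P\succeq0$, equality forces $P\hat f_i=\widehat P\hat f_i=\hat\lambda_i\hat f_i$. On the orthogonal complement of $\hat f_1,\dots,\hat f_d$, we have $P\preceq\widehat P\preceq\hat\lambda_dI$. So these are $d$ leading eigenfunctions of $P$. ∎

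## Appendix B Analysis of the ring example

Throughout this appendix, $\delta\to0$, and implicit constants may depend on $M$ and $N$.

### B.1 The chain and its spectrum

For small $\delta$, the matrix $P_W$ is symmetric and stochastic, with diagonal at least $1/2$. Let $Z$ be the unordered pair $\{a,b\}$, $a\ne b$, with probability $4P_W(a,b)/|\mathcal A|$. Let it be the singleton $\{a\}$ with probability $(2P_W(a,a)-1)/|\mathcal A|$. Drawing a view uniformly from $Z$ gives $p_+(a,b)=P_W(a,b)/|\mathcal A|$, as required.

Let $V$ be the space of functions of the object alone. An eigenvector of $W$ with eigenvalue $\omega$ gives an eigenfunction in $V$ with eigenvalue $1-\delta^4(1-\omega)$. On $V^\perp$, the eigenvalues are $1-\delta^4-2\delta t_\ell$, where
$$t_\ell=1-\cos(\pi\ell/6),\qquad \ell=1,\dots,6.$$
For small $\delta$, these lie below all the eigenvalues on $V$.

### B.2 Proof of Theorem 3.1

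Let $W_0$ have all entries $1/M$, and let $\widehat K_0$ be the learned kernel for $P_{W_0}$. This chain is preserved by permuting the objects and by rotating or reflecting each ring separately. By Proposition 2.2, $\widehat K_0$ is a global-scale head with the same symmetries. It takes a value $k_j$ on views of one object whose poses are $j$ steps apart, and a single value $k_\times$ on views of different objects.

In Steps 1–3, $K_+$ refers to $W_0$. It equals $12M(1+o(1))$ on the diagonal, $12M\delta(1+o(1))$ on neighboring poses, and $\delta^4$ everywhere else. Set
$$\alpha=t_2/t_1=2+\sqrt3<4.$$

**Step 1: The excess loss is $O(\delta^\alpha)$.** Let
$$\phi(r,k)=r\log(r/k)-r+k\ \ge\ (\sqrt r-\sqrt k)^2 .$$
For the three losses respectively, the excess $\mathcal L(K)-\mathcal L(K_+)$ equals
$$\begin{gathered}
\mathbb E_{a,b}\min_{c>0}\big[\phi(K_+(a,b),cK(a,b))+\phi(1,c)\big],\\
\frac1{N+1}\,\mathbb E_{a,b_0,\dots,b_N}\min_{c>0}\sum_{i=0}^N\phi(K_+(a,b_i),cK(a,b_i)),\\
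\mathbb E_a\min_{c>0}\mathbb E_b\,\phi(K_+(a,b),cK(a,b)).
\end{gathered}\tag{3}$$
All views in (3) are independent with law $p$. To verify these formulas, note that $\sum_i\phi(r_i,ck_i)$ is minimized at $c=\sum r_i/\sum k_i$. For $\mathcal L_N$, first average the loss over which candidate is the positive. Taking $c=1$ bounds each excess by $\mathbb E_{p\otimes p}\phi(K_+,K)$.

Now place the objects on regular twelve-gons in mutually orthogonal planes. This gives a kernel in $\mathcal H$,
$$K\big((i,u),(j,v)\big)=c_0\exp\Big(-\beta\big(1-\mathbb 1[i=j]\cos(\pi(u-v)/6)\big)\Big).$$
Choose $c_0$ and $\beta>0$ so that $K=K_+$ on the diagonal and on neighboring poses. Then $e^{-\beta t_1}=\delta(1+o(1))$.

Every other entry has exponent between $-2\beta$ and $-\beta/2$, so it lies between constant multiples of $\delta^{4\alpha}$ and $\delta^\alpha$. On these entries,
$$\phi(K_+,K)=O\big(\delta^4\log(1/\delta)+\delta^\alpha\big)=O(\delta^\alpha).$$
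The excess loss of the minimizer $\widehat K_0$ is therefore $O(\delta^\alpha)$.

**Step 2: Nearby poses are fitted accurately.** Each expression in (3) is a finite sum of nonnegative terms, with weights independent of $\delta$. So each term is $O(\delta^\alpha)$ at $\widehat K_0$.

Let $k_j^+$ be the value of $K_+$ at pose distance $j$. For $\mathcal L_N$, take the term in which $b_0=a$ and all other candidates are at pose distance $j\in\{1,2\}$ from $a$. It gives a number $c>0$ such that
$$\Big|\sqrt{ck_0}-\sqrt{k_0^+}\Big|+\Big|\sqrt{ck_j}-\sqrt{k_j^+}\Big|=O(\delta^{\alpha/2}).$$
The same holds for $\mathcal L_\infty$. For $\mathcal L_{\log}$, each entry has its own $c$, but the term $\phi(1,c)$ forces $c=1+o(1)$. In all cases,
$$k_1/k_0=\delta(1+o(1)),\qquad k_2/k_0=O(\delta^\alpha).\tag{4}$$
We also have $k_0=O(1)$. For $\mathcal L_{\log}$ this follows from the same estimate, and otherwise from the normalization.

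**Step 3: Different objects have very small similarity.** On one ring, $S=\log\widehat K_0$ is circulant and positive semidefinite on zero-sum vectors. Hence
$$\log k_j=w_0+\sum_{\ell=1}^6w_\ell\cos(\pi\ell j/6),\qquad w_1,\dots,w_6\ge0.$$
Testing $S$ on the difference of the indicators of two rings gives $w_0\ge\log k_\times$. With $\Delta_\bullet=\log(k_0/k_\bullet)$, we obtain
$$\Delta_\times\ge\sum_{\ell\ge1} w_\ell,\qquad \Delta_1=\sum_{\ell\ge1} w_\ell t_\ell,\qquad \Delta_2=\sum_{\ell\ge1} w_\ell(4t_\ell-2t_\ell^2).$$
The identity $1+112t-32(4t-2t^2)=(1-8t)^2$ now gives
$$\Delta_\times\ge32\Delta_2-112\Delta_1 .$$
Since $32\alpha-112=32\sqrt3-48>7$, equation (4) yields
$$k_\times/k_0=O(\delta^7),\qquad k_\times/k_1=O(\delta^6).\tag{5}$$

**Step 4: The exact threshold.** Keep the kernel $\widehat K_0$, and let $W$ be arbitrary. Write $K_+^W$ for its positive-pair kernel. The gradient of the loss at $\widehat K_0$ has the form
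$$G_W(a,b)=p(a)p(b)\big[\rho(k)-\kappa(k)K_+^W(a,b)\big],\qquad k=\widehat K_0(a,b),\tag{6}$$
where $\rho$ and $\kappa$ are the following positive functions.

| Loss | $\rho(k)$ | $\kappa(k)$ |
|---|---|---|
| $\mathcal L_{\log}$ | $k/(1+k)$ | $1/(1+k)$ |
| $\mathcal L_\infty$ | $k$ | $1$ |
| $\mathcal L_N$ | $N\,\mathbb E[k/(Y+k+R_{N-1})]$ | $\mathbb E[R_N/(k+R_N)]$ |

Here $Y=\widehat K_0(a,b_0)$ for a positive $b_0$, and $R_n=\sum_{i=1}^n\widehat K_0(a,b_i)$ for independent negatives. Their laws depend on neither $a$ nor $W$, because $\widehat K_0$ is constant across different objects and $W_{ii}=1/M$. In particular, (6) is symmetric, and $\rho$ and $\kappa$ do not depend on $W$.

It follows that $(G_W-G_{W_0})((i,u),(j,v))$ is a constant multiple of $(W-W_0)_{ij}$. The matrix $W-W_0$ has zero diagonal and zero row sums. So $G_W-G_{W_0}$ annihilates $\mathbf 1$ and $V^\perp$, and $\operatorname{tr}((G_W-G_{W_0})S)=0$.

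Since $G_{W_0}$ satisfies (1), we conclude that $G_W\mathbf 1=0$, that $\operatorname{tr}(G_WS)=0$, and that $G_W\succeq0$ on $V^\perp$. Moreover, $G_W$ commutes with the simultaneous rotation of all rings, so it preserves $V$ and $V^\perp$. Thus $\widehat K_0$ is optimal for $P_W$ exactly when $G_W\succeq0$ on $V$.

Define
$$\theta=\frac{\rho(k_\times)}{\kappa(k_\times)\,\delta^4}>0.$$
Across different objects, $K_+^W=M\delta^4W_{ij}$. For $g\in V$, with value $g_i$ on object $i$, we therefore have
$$g^\top G_Wg=-\frac12\sum_{a,b}G_W(a,b)(g(a)-g(b))^2=c\sum_{i,j}\Big(W_{ij}-\frac\theta M\Big)(g_i-g_j)^2$$
for a constant $c>0$. This is nonnegative for all $g$ exactly when $\operatorname{gap}(W)\ge\theta$. The case $W=W_0$ shows that $\theta\le1$.

**Step 5: The size of the threshold.** For $\mathcal L_{\log}$ and $\mathcal L_\infty$, we have $\theta=k_\times/\delta^4=O(\delta^3)$ by (5).

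For $\mathcal L_N$, the quantity $(1-1/M)\rho(k_\times)$ is the expected total softmax weight of the negatives whose object differs from the anchor's. Call a candidate *near* if it has the anchor's object and is at most one pose away. If some candidate is near, that total weight is at most $Nk_\times/k_1=O(\delta^6)$. The probability that no candidate is near is at most $\delta^4(1-\frac1{4M})^N$.

Also $\kappa(k_\times)\ge\frac12(1-1/M)$, since $R_N\ge k_\times$ whenever the first negative has a different object. Together these give
$$\theta\le2(1-1/M)^{-2}e^{-N/(4M)}+O(\delta^2).$$
For $M\ge4$ the leading constant is at most $32/9$, so $\theta\le4e^{-N/(4M)}$ for small $\delta$.

**Step 6: The embedding.** By (1), every coordinate of any embedding $x$ representing $\widehat K_0$ lies in the null space of $G_{W_0}$. So does its component in $V$. If $\theta<1$, Step 4 shows that only constant functions in $V$ lie in that null space. Each coordinate is therefore uncorrelated with every function of the object. ∎

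### B.3 Proof of Corollary 3.2

For a balanced labeling $y\in\{\pm1\}^M$, define $W^y$ as follows. Its diagonal entries are $1/M$, and its entries between opposite labels are $\theta/M$. Its remaining entries equal the number $w$ that makes the rows sum to one. Since $\theta\le1$, we have $w\ge1/M$.

Then $W^yy=(1-\theta)y$, and all eigenvalues on the complement of $\mathbf 1$ and $y$ equal $1/M-w\le0$. Hence $\operatorname{gap}(W^y)=\theta$. By Section B.1, the chain $P_{W^y}$ has
$$\mathcal D(y)=2\theta\delta^4,\qquad \operatorname{err}_2^*\le\frac{\varepsilon}{2\delta^4}.$$

By Theorem 3.1, all these chains have the same learned kernel, so the rule returns the same space $\mathcal F$ for every $y$. For a uniformly random balanced $y$, the covariance operator of $y$ is $1/(M-1)$ times the projection onto the mean-zero functions in $V$. The projection of $y$ onto $\mathcal F$ thus has expected squared norm at most $d/(M-1)<1/2$.

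Some $y$ therefore has squared distance at least $1/2$ from $\mathcal F$. Scaling it to have discrepancy $\varepsilon$ gives $\operatorname{err}(\mathcal F)\ge\varepsilon/(4\theta\delta^4)$. ∎

## Appendix C Proof of Theorem 4.1

**The code.** Fix an integer $k\ge1$, take $m$ large, and put $r=\lceil\sqrt m\rceil$. There is a multiplicative subgroup $C\subset\{\pm1\}^m$ of size $2^r$ such that:

- any $k$ coordinates of a uniform element of $C$ are independent and uniform;
- every element other than $\mathbf 1$ has at least $m/4$ negative coordinates.

To obtain it, draw $v_1,\dots,v_m$ uniformly from $\mathbb F_2^r$ and take the words $((-1)^{v_i\cdot\omega})_{i\le m}$ for $\omega\in\mathbb F_2^r$. The probability that some nonempty set of at most $k$ of the $v_i$ sums to zero is at most $m^k2^{-r}$. By Hoeffding's inequality, the probability that some $\omega\ne0$ gives fewer than $m/4$ negative coordinates is at most $2^re^{-m/8}$. Both tend to zero.

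**The augmentations.** Let $\mathcal A=\{\pm1\}^m\times C$, with elements $(u,c)$. For each $i$ independently, the example $Z$ selects either $u_i$ or $u_ic_i$ by a fair coin and prescribes a uniform sign for it. A view is a uniform element of $\mathcal A$ consistent with $Z$. Equivalently, $c$ is uniform on $C$ and $u$ is then determined. The marginal $p$ is uniform.

Write $(\xi,e)$ for the coordinatewise product of two views. The positive-pair law is invariant under the group $\mathcal A$. Under it, $e$ is uniform on $C$. Given $e$, the $\xi_i$ are independent with means $\mathbb 1[e_i=1]$.

The eigenfunctions are therefore the characters $\psi(c)\prod_{i\in U}u_i$, where $U\subseteq[m]$ and $\psi$ is a character of $C$. Their eigenvalues are
$$\mathbb E\big[\psi(e)\,\mathbb 1[e_i=1\text{ for all }i\in U]\big]\le2^{-\min(|U|,k)}.\tag{7}$$
In particular, $u_i$ and $u_ic_i$ have eigenvalue $1/2$, and no nonconstant character has a larger one. Every nonconstant character of $C$ has eigenvalue $0$.

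**An upper bound on information.** Work with $\mathcal L_\infty$, and let $\hat q(a,b)=p(a)p(b)\widehat K(a,b)$. By Theorem 2.3 and Proposition 2.2, this is a group-invariant coupling with marginals $p$.

Let $I(\cdot)$ denote mutual information. If $q$ is any symmetric coupling with marginals $p$ and $q-p_+\succeq0$, then
$$I(\hat q)=\mathbb E_{\hat q}\log\widehat K=\mathbb E_{p_+}\log\widehat K\le\mathbb E_q\log\widehat K\le I(q).\tag{8}$$
The second equality is the last condition in (1). The first inequality holds because $q-p_+$ lies in the dual cone. The last is $\mathrm{KL}(q\|\hat q)\ge0$.

For a group-invariant coupling, mutual information is the KL divergence of the law of $(\xi,e)$ from uniform. For a single sign with mean $t$, the divergence from uniform is
$$J(t)=\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}.$$

Choose $q$ as follows. Always set $e=\mathbf 1$. With probability $2^{-k}$ set $\xi=\mathbf 1$, and otherwise draw independent signs $\xi_i$ of mean $1/2$. The eigenvalues of $q$ are $2^{-k}+(1-2^{-k})2^{-|U|}$, which dominate those in (7). By (8) and convexity of KL divergence,
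$$I(\hat q)/m\le J(1/2)+2^{-k}+r/m.\tag{9}$$

**Changing the codeword costs information.** Now draw $(\xi,e)$ from $\hat q$, and let $i$ be an independent uniform index. Put $t_i=\mathbb E[\xi_i\mid e,i]$ and $\beta=\Pr(e_i=1)$.

Theorem 2.3, applied to $u_i$ and $u_ic_i$, gives $\mathbb E[t_i]\ge1/2$ and $\mathbb E[t_ie_i]\ge1/2$. Averaging these,
$$\mathbb E\big[t_i\,\mathbb 1[e_i=1]\big]\ge1/2 .$$
In particular, $\beta\ge1/2$. We then have
$$I(\hat q)/m\ \ge\ \mathbb E J(t_i)\ \ge\ \beta J\Big(\frac1{2\beta}\Big)\ \ge\ \frac{J(1/2)}{\beta}.$$
The first step uses the chain rule and subadditivity of entropy. The second uses $J\ge0$ and Jensen's inequality on the event $e_i=1$. The third holds because $J(t)/t^2$ increases on $(0,1]$.

Since $J(1/2)\ge1/8$, comparison with (9) gives $1-\beta\le8(2^{-k}+r/m)$. The distance property of $C$ gives $\Pr(e\ne\mathbf 1)\le4(1-\beta)$. Every character $\psi$ of $C$ thus has learned eigenvalue
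$$\mathbb E\,\psi(e)\ge1-64(2^{-k}+r/m).$$
Choose $k$ and then $m$ so that this exceeds $1-\eta$ and $|C|>d$.

**Adding the slow feature.** Append an independent uniform sign $y$ to each view, with positive-pair kernel $K'(y,y')=1+(1-2\eta)yy'$. This arises from two noisy copies of a uniform bit. It belongs to $\mathcal H$, being proportional to $e^{\gamma yy'}$ for some $\gamma>0$. The product chain has $f_2=y$, $\lambda_2=1-2\eta$ and $\lambda_3=1/2$.

Its learned kernel is $\widehat K\otimes K'$. Indeed, the gradient there is $G\otimes p'_+$, where $p'_+$ is the pair law of the new sign. This matrix is positive semidefinite and has zero row sums. Its inner product with the log-kernel is
$$\operatorname{tr}(GS)+(\mathbf 1^\top G\mathbf 1)\,\mathbb E_{p'_+}\log K'=0,$$
so (1) holds.

The nonconstant characters of $C$ now give part 1. The function $y$ has learned eigenvalue $1-2\eta$, below those of all characters of $C$. It is therefore orthogonal to the first $d$ learned components. Since $\mathcal D(y)=4\eta$ and $\operatorname{err}_2^*=\varepsilon$, part 2 follows.

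**Finitely many negatives.** The convex functions $\mathcal L_N-\log N$ converge to $\mathcal L_\infty$ pointwise in $S$, and hence locally uniformly. The limit has a unique minimizer modulo constants, so the normalized minimizers converge to it. For every $N$, the learned kernel is group-invariant, so the characters remain its eigenfunctions. For large $N$, the characters of $C$ still have eigenvalues above $1-\eta$, and $y$ still has eigenvalue below $1-\eta$. Both conclusions persist. ∎

## Appendix D Proof of Theorem 5.1

Let $\Pi$ project onto the span of $\hat f_1,\dots,\hat f_n$, and put $\sigma=\hat\lambda_{n+1}^{1/2}$. By Theorem 2.3, $\widehat P$ is a Markov operator with positive entries. Hence $\hat\lambda_1=1$ and $\sigma<1$, and
$$0\preceq P\preceq\widehat P\preceq\Pi+\sigma^2(I-\Pi).$$
The operator $E=\Pi+\sigma^2(I-\Pi)-P$ is thus positive semidefinite. Write $\|g\|_E^2=\langle g,Eg\rangle$.

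Decompose any function as $g=u+v$, with $u=\Pi g$. Then
$$\langle g,(I-P)g\rangle=\|g\|_E^2+(1-\sigma^2)\|v\|^2,\qquad \langle g,(I-\Pi P\Pi)g\rangle=\|u\|_E^2+\|v\|^2 .$$
Since $P\succeq0$, we have $\|v\|_E\le\sigma\|v\|$. The triangle inequality and convexity of the square give
$$\|u\|_E^2\le\big(\|g\|_E+\sigma\|v\|\big)^2\le\frac{\|g\|_E^2}{1-\sigma}+\sigma\|v\|^2 .$$
Adding $\|v\|^2$ to both sides yields
$$I-\Pi P\Pi\ \preceq\ \frac{I-P}{1-\sigma}.\tag{10}$$

The space $\mathcal F_d$ is spanned by $d$ leading eigenfunctions of $\Pi P\Pi$. Let $\tilde\lambda_i$ be the eigenvalues of this operator. It has the same spectrum as $P^{1/2}\Pi P^{1/2}\preceq P$, so $\tilde\lambda_i\le\lambda_i$. For every $g$, equation (10) gives
$$\min_{\hat g\in\mathcal F_d}\|g-\hat g\|^2\le\frac{\langle g,(I-\Pi P\Pi)g\rangle}{1-\tilde\lambda_{d+1}}\le\frac{\mathcal D(g)}{2(1-\sigma)(1-\lambda_{d+1})}.$$
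This is the first bound.

For the second, a unit vector $g\in\mathcal F_d$ satisfies $\Pi g=g$, so $\mathcal D(g)\le2(1-\tilde\lambda_d)$. The min-max principle applied to (10) gives $1-\tilde\lambda_d\le(1-\lambda_d)/(1-\sigma)$. ∎
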